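# The Certifiable Separation-Utility Frontier: An Exact Distribution-Free Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Separation, or equalized odds, requires a prediction to be independent of a sensitive attribute given the outcome. We determine how much predictive utility a learner can keep if it must guarantee approximate separation from a finite sample, with no assumptions on the population. The answer is an exact variational formula covering discrete, continuous and mixed variables on Polish spaces. No valid learner beats it at any sample size, and one learner built from empirical frequencies attains it in the limit.

For discrete outcomes and attributes the formula gives the population Pareto frontier. For a continuous attribute it gives the information bottleneck curve, however weakly the attribute is related to the data. Under an overlap condition, a continuous outcome or attribute drives the certifiable utility to zero with the allowed violation, even if the Bayes predictor is perfectly fair. Between the discrete and continuous regimes, with $K$ groups and $n$ samples, we find infinitely many phase transitions, located at sample sizes of the form $n=K^{1-1/k}$. We identify the frontier in every phase.

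## 1 Introduction

A fairness claim about a deployed model rests on a finite sample, and those who rely on it can rarely check assumptions about the population. It is therefore natural to require the claim to hold with high probability under every data distribution [25]. We ask what this requirement costs for **separation** [12],
$$U\perp Z\mid Y,$$
where $U$ is the model output, $Z$ the sensitive attribute and $Y$ the outcome.

**The population frontier.** Xu [29] measures violation by the conditional mutual information (CMI) $I(U;Z\mid Y)$ and utility by $I(U;Y)$, and studies the resulting Pareto frontier. For discrete $Y$ and $Z$, that paper gives a plug-in CMI regularizer with finite-sample guarantees. It poses the extension of such guarantees to continuous or high-dimensional targets and attributes as an open challenge. We settle the distribution-free form of this challenge.

**The certifiable frontier.** The far digits of a continuous variable can carry information that no finite sample detects. We show that this is the only obstacle to certification, and we compute its cost.

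Let $X$ denote the features. Put $S=Z$ on the atoms of $Z$ and $S=(X,Z)$ elsewhere. The smallest violation that can be certified for a predictor is
$$\bar v=\sup_L I(U;S\mid Y,L),$$
where $L$ ranges over auxiliary labels that are constant on the atoms of $Y$. The best utility of any learner that guarantees violation at most $v$ is $\sup\{I(U;Y):\bar v\le v\}$.

**Novelty relative to the hardness of conditional independence testing.** Shah and Peters [23] show that, for continuous $Y$, a valid test of conditional independence has no power. Thus one cannot demonstrate that separation *fails*. A fairness guarantee has the opposite burden of proof, and here the answer is a nontrivial curve. The idea of hiding information in far digits is theirs. Our contributions are the exact limit, its validity for predictors chosen from the data, and a procedure that attains it.

### 1.1 Related Works

**Finite-sample fairness guarantees.** Guarantees are known for classification with finitely many groups [13, 17, 28], and for demographic parity in regression [6]. Gitiaux and Rangwala [10] relate the certifiability of demographic parity of a representation to finiteness of a $\chi^2$-information. These guarantees do not condition on a continuous outcome. Work on separation for continuous variables gives training methods and population attainability results [18, 22, 24], but not the best utility compatible with a distribution-free guarantee.

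**Limits of distribution-free inference.** Extensions of the Shah–Peters theorem [14, 20] also take conditional independence as the null hypothesis. Closer in form to our results are the limits on confidence intervals for a regression function [2, 16] and on calibration [11]. Those works use resampling arguments related to ours.

**Bottlenecks and many groups.** The quantity $I(U;X\mid Y)$ is the conditional form [9] of the information bottleneck penalty [26]. That it bounds the violation of an $X$-only predictor from above is just data processing. We show when no better bound can be certified. For $K$ equally likely groups, Monteiro Paes et al. [19] show that order $\sqrt K$ samples are necessary and sufficient to test a fixed model for a relaxed fairness criterion. This corresponds to our first phase transition. For the others we use moment matching, a standard tool in distribution testing [21, 27].

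### 1.2 Contributions

To our knowledge, neither the optimal certificate nor the optimal guaranteed trade-off was known outside the discrete setting.

- **Exact limits for auditing and learning.** We prove converses at every sample size, with matching asymptotic achievability (Theorems 2.2 and 2.3).
- **The price of certification.** For continuous $Z$, guaranteeing separation is equivalent to guaranteeing a bottleneck constraint (Corollary 2.4). A continuous $Y$ or $Z$ also turns the group criterion into an individual one (Theorem 2.5).
- **A direct optimal certificate.** It is computed from a contingency table, and its sampling error does not depend on the dimension of $X$ or $Z$ (Proposition 3.1).
- **High cardinality.** We determine the frontier in each regime between the thresholds $K^{1-1/k}$ (Theorem 4.1).

## 2 Methods: The Limits of Guaranteed Separation

Section 2.1 treats a fixed predictor, Section 2.2 characterizes the frontier, and Section 2.3 evaluates it.

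**Setting and notation.** Let $(X,Y,Z)\sim P$ take values in Polish spaces, and write $W=(X,Z)$. By Borel isomorphism we regard every space as a compact subset of $\{0,1\}^{\mathbb N}$. We write $[a]_j$ for the first $j$ digits of $a$. Logarithms are natural, and total variation (TV) takes values in $[0,1]$.

A *predictor* is a Markov kernel $Q:w\mapsto Q_w$ into a Polish space. Given $W$, its output $U\sim Q_W$ is independent of all other variables. This includes the deterministic and the revealed randomized predictors of [29]. A predictor is *finite* if it has finitely many outputs. Put
$$u_P(Q)=I(U;Y),\qquad v_P(Q)=I(U;Z\mid Y).$$

Procedures are jointly measurable functions of $n$ i.i.d. observations and a random seed. We write $\Pr_P$ for probability over both. Fix $\delta\in(0,1)$.

- A *certificate* for $Q$ is a statistic $\hat b$ with $\Pr_P(v_P(Q)>\hat b)\le\delta$ for all $P$.
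- A learner $\hat Q$ is *$(v,\delta)$-valid* if $\Pr_P(v_P(\hat Q)>v)\le\delta$ for all $P$.

Let $A_Y$ and $A_Z$ be the sets of atoms of $P_Y$ and $P_Z$. Call $P$ *regular* if, almost surely, $P_{Z\mid Y}$ has no atom outside $A_Z$. This holds whenever $P_{YZ}\ll P_Y\otimes P_Z$. In particular it holds if $Y$ or $Z$ is discrete, if $(Y,Z)$ has a Lebesgue density, or if $I(Y;Z)<\infty$. It excludes degeneracies such as a continuous $Z$ that equals $Y$. Only the converses use regularity.

### 2.1 The Certifiable Violation

Define $S=Z$ if $Z\in A_Z$ and $S=W$ otherwise. A *hidden label* is a finite-valued variable $L$, jointly distributed with $(W,Y)$, that is constant on $\{Y\in A_Y\}$. Set
$$v_P(Q;L)=I(U;S\mid Y,L),\qquad \bar v_P(Q)=\sup_L v_P(Q;L).$$
Since $I(U;S\mid Y,L)\le I(U;W,L\mid Y)=I(U;W\mid Y)$, we have
$$v_P(Q)\le\bar v_P(Q)\le I(U;W\mid Y).\tag{1}$$

The first step shows that any guarantee on $v_P$ is automatically a guarantee on these larger quantities.

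**Lemma 2.1 (Hiding).** *Let $P$ be regular and $n\ge1$. Suppose a procedure returns a predictor $\hat Q$ and a number $\hat b$ such that $\Pr_{P'}(v_{P'}(\hat Q)>\hat b)\le\delta$ for all $P'\ll P$. Then, for every hidden label $L$,*
$$\Pr\nolimits_P\big(v_P(\hat Q;L)>\hat b\big)\le\delta.$$

The proof is in Appendix A.2. If $P$ has a Lebesgue density, it suffices to assume the guarantee for laws with $C^\infty$ densities. Qualitative smoothness therefore does not avoid the converses below.

**Theorem 2.2 (Optimal certificate).**

(a) *Every certificate $\hat b$ for a predictor $Q$ satisfies $\Pr_P(\hat b<\bar v_P(Q))\le\delta$, for every $n$ and every regular $P$.*

(b) *Every finite $Q$ has certificates $\hat b_n$ such that $\Pr_P(\hat b_n\le\bar v_P(Q)+\varepsilon)\to1$ for all $P$ and all $\varepsilon>0$.*

For (a), apply Lemma 2.1 to labels along which $v_P(Q;L)$ increases to $\bar v_P(Q)$. Part (b) is Proposition 3.1.

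### 2.2 The Certifiable Pareto Frontier

Define
$$U^\star_{\rm cert}(v)=\sup\{u_P(Q):\bar v_P(Q)\le v\}.$$

**Theorem 2.3 (Exact frontier).** *Let $v>0$ and $\delta\in(0,1)$.*

(a) *For every $n$, every $(v,\delta)$-valid learner and every regular $P$,*
$$\Pr\nolimits_P\big(u_P(\hat Q)>U^\star_{\rm cert}(v)\big)\le\delta.$$

(b) *There is one sequence of $(v,\delta)$-valid learners such that, for every $P$ and every $c<U^\star_{\rm cert}(v)$,*
$$\Pr\nolimits_P\big(u_P(\hat Q_n)>c\big)\to1.$$

Part (a) is proved in Appendix A.4 and part (b) in Appendix B.2.

The frontier does not depend on $\delta$. The probability $\delta$ in (a) cannot be reduced in general, since a valid learner may ignore the constraint with that probability. Part (a) does not follow from Theorem 2.2(a): the worst label depends on the predictor, and a randomized learner might try to evade each label most of the time. A minimax argument rules this out.

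### 2.3 When Is Certification Costly?

If $Y$ and $Z$ are both discrete, then $S=Z$ and $L$ is constant, so $U^\star_{\rm cert}$ is the population frontier. If $P_Z$ is atomless, then $S=W$ and the upper bound in (1) is attained. Lemma 2.1 with constant $L$ then gives the following.

**Corollary 2.4 (Guaranteed separation is a bottleneck).** *Let $P$ be regular with $P_Z$ atomless. Then*
$$U^\star_{\rm cert}(v)=\sup\{I(U;Y):I(U;W\mid Y)\le v\}.$$
*At every sample size, the predictor returned by a $(v,\delta)$-valid learner satisfies $I(U;W\mid Y)\le v$ with probability at least $1-\delta$.*

Since $I(U;W)=I(U;Y)+I(U;W\mid Y)$, this is the information bottleneck curve in sheared coordinates. The formula does not distinguish sensitive coordinates of $W$ from the others: every feature must be treated as sensitive. The second assertion does not involve utility, so it also limits accuracy under any loss.

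**Theorem 2.5 (Collapse at the origin).** *Suppose $P_Y$ or $P_Z$ is atomless. Let $W'=(X',Z')$ be a conditionally independent copy of $W$ given $Y$. Every predictor satisfies*
$$\bar v_P(Q)\ge\tfrac12\,\mathbb E\big[\mathrm{TV}(Q_W,Q_{W'})^2\,\mathbf 1\{Z\ne Z'\}\big].\tag{2}$$
*If, in addition, $Z$ is not constant, $P_W\otimes P_Y\ll P_{WY}$ and $I(W;Y)<\infty$, then $U^\star_{\rm cert}(v)\to0$ as $v\to0$.*

The proof is in Appendix A.5. By (2), a certified predictor must treat two typical individuals alike when they have the same outcome and belong to different groups. Berk et al. [3] proposed a penalty of this type as a notion of individual fairness. Here it is forced by the group guarantee.

**Example 2.6 (Gaussian regression).** Let $P$ be regular with $P_Z$ atomless. Suppose $Y=f(W)+\epsilon$, where $f(W)\sim N(0,\rho^2)$ with $0<\rho<1$, and $\epsilon\sim N(0,1-\rho^2)$ is independent of $W$. Then
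$$U^\star_{\rm cert}(v)=\frac12\log\frac{1-\rho^2e^{-2v}}{1-\rho^2}.$$

This is the Gaussian bottleneck computation [5]. A feasible finite predictor with utility $u$ has $I(U;f(W))\le u+v$. The conditional entropy power inequality [7] gives $e^{-2u}\ge\rho^2e^{-2(u+v)}+1-\rho^2$. Adding Gaussian noise to $f(W)$ attains equality.

An output with utility $u$ explains at most a fraction $1-e^{-2u}$ of the variance of $Y$. Take $\rho^2=1/2$ and $Z$ independent of $(X,Y)$. The Bayes predictor is then exactly separated and explains 50% of the variance. A learner that guarantees $v=0.01$ explains less than 2%, except with probability $\delta$.

**Example 2.7 (Finitely many groups).** Let $P_Y$ be atomless, let $X\in\mathbb Z_m$, and let $Z$ be uniform on $\mathbb Z_m$ and independent of $(X,Y)$. The one-time pad $L=X+Z$ is a hidden label independent of $(X,Y)$. For any $Q$, the pair $(U,L)$ is the output of an $X$-only predictor with at least the same utility, and $I(U,L;X\mid Y)=v_P(Q;L)$. With (1), this gives
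$$U^\star_{\rm cert}(v)=\sup\{I(U;Y):U\text{ is }X\text{-only},\ I(U;X\mid Y)\le v\}.$$
Thus the full bottleneck cost can arise with only two groups.

## 3 Training with a Direct Certificate

### 3.1 The Anchored Plug-in Estimator

Let $h$ be the binary entropy. Put $\omega_q(\varepsilon)=\varepsilon\log q+h(\varepsilon)$ for $\varepsilon\le1/2$, and $\omega_q(\varepsilon)=\log(2q)$ otherwise.

**Algorithm 1 (Certificate).** The inputs are a predictor $Q$ with $q\ge2$ outputs, a resolution $1\le r<n$, and a level $\delta$.

1. Take the *anchors* $\mathcal A=\{Y_1,\dots,Y_r\}$ and $\mathcal B=\{Z_1,\dots,Z_r\}$.
2. Round $Q_W$ to a probability vector $R=R(W)$ whose entries are multiples of $1/(qr)$, with $\mathrm{TV}(R,Q_W)\le1/r$.
3. Set $C=Y$ if $Y\in\mathcal A$ and $C=[Y]_r$ otherwise. Set $G=Z$ if $Z\in\mathcal B$ and $G=R$ otherwise.
4. Let $\hat p$ be the empirical law of $(C,G,R)$ on the remaining $n-r$ observations. This table has at most $J=(r+2^r)(r+1)(qr+1)^q$ cells.
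5. For a law $p$ of $(C,G,R)$, define $B(p)=\sup_L I(U';G\mid C,L)$. Here $U'\sim R$, and $L$ is generated from $(C,G,R)$ by a finite-output channel that is constant on $\{C\in\mathcal A\}$.
6. Return
$$\hat b=B(\hat p)+2\omega_q(\varepsilon_n)+2\omega_q(1/r),\qquad \varepsilon_n=\frac12\sqrt{\frac{J}{n-r}}+\sqrt{\frac{\log(1/\delta)}{2(n-r)}}.$$

When all the remaining values of $Y$ and $Z$ are anchors, $B(\hat p)$ is the soft plug-in estimator of [29], applied to rounded scores. When none of the remaining values of $Z$ is an anchor, a constant $L$ is optimal and
$$B(\hat p)=\frac1{n-r}\sum_{i>r}D_{\rm KL}\big(R_i\,\|\,\bar R_{C_i}\big),$$
where $\bar R_c$ is the mean score in bin $c$. This is the same estimator with each individual treated as a separate group.

### 3.2 Validity and Optimality

**Proposition 3.1.** *Algorithm 1 returns a certificate for $Q$. If $r\to\infty$ and $\varepsilon_n\to0$, then $\Pr_P(\hat b\le\bar v_P(Q)+\varepsilon)\to1$ for all $P$ and all $\varepsilon>0$.*

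The proof is in Appendix B.1. The learner of Theorem 2.3(b) certifies a growing list of candidates and returns the most informative one that passes.

## 4 High-Cardinality Attributes

A discrete attribute behaves like a continuous one until its values repeat in the sample. We now describe this passage exactly.

Let $\mathcal X$ and $\mathcal Y$ be finite, let $\Theta$ be the simplex of laws on $\mathcal X\times\mathcal Y$, and fix a law $\pi$ on $\Theta$. A random population $P$ is formed by drawing $\theta_1,\dots,\theta_K$ i.i.d. from $\pi$. Under $P$, the group $Z$ is uniform on $\{1,\dots,K\}$ and $(X,Y)\sim\theta_Z$. Validity is still required for every law on $\mathcal X\times\mathcal Y\times\{1,\dots,K\}$.

Predictors may use $Z$ but have at most $\sqrt K$ outputs. This includes all classifiers for large $K$, and it prevents the output from simply copying $Z$.

For a finite $X$-only predictor and a law $\pi'$ on $\Theta$, put $\psi(Q,\pi')=I(U;\theta\mid Y)$, where $\theta\sim\pi'$ and $(X,Y)\sim\theta$. Define
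$$m_k(\pi')=\int\theta^{\otimes k}\,d\pi',\qquad \mathcal M_k=\{\pi':m_k(\pi')=m_k(\pi)\},\qquad\mathcal M_\infty=\{\pi\},$$
$$U_k^\star(v)=\sup\Big\{I(U;Y):\max_{\pi'\in\mathcal M_k}\psi(Q,\pi')\le v\Big\}.$$
The supremum is over finite $X$-only predictors, with $(X,Y)\sim\bar\theta:=m_1(\pi)$. Thus $U^\star_\infty$ is the population frontier for $X$-only predictors.

**Theorem 4.1 (Staircase of frontiers).** *Fix $k\ge1$, $v>0$ and $\delta\in(0,1)$. Let $K\to\infty$ with*
$$n/K^{1-1/k}\to\infty,\qquad n/K^{1-1/(k+1)}\to0.$$
*In the following statements, probabilities include the draw of $P$.*

(a) *Every sequence of $(v,\delta)$-valid learners satisfies $\limsup\Pr(u_P(\hat Q)>U_k^\star(v)+\varepsilon)\le\delta$ for all $\varepsilon>0$.*

(b) *Some sequence of $(v,\delta)$-valid learners, not depending on $\pi$, satisfies $\Pr(u_P(\hat Q)>U_k^\star(v)-\varepsilon)\to1$ for all $\varepsilon>0$.*

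**Proposition 4.2 (Shape of the staircase).** *Let $v>0$.*

(a) *$U_1^\star(v)=\sup\{I(U;Y):I(U;X\mid Y)\le v\}$, and $U_k^\star(v)\uparrow U_\infty^\star(v)$ as $k\to\infty$.*

(b) *$U_2^\star(v)\ge U_\infty^\star(0)$.*

(c) *If $\pi$ has full support and $U_\infty^\star(v)<I(X;Y)$, then $U_k^\star(v)<U_\infty^\star(v)$ for every finite $k$. Hence infinitely many steps are strict.*

The proofs are in Appendix C. Below $\sqrt K$ samples, a valid learner can do no better than the bottleneck. Just above $\sqrt K$, it can match the utility of every exactly separated $X$-only predictor, although almost all groups are unobserved. Under the conditions of (c), no sample size $K^{1-\eta}$ with $\eta>0$ recovers the frontier at $v$.

## 5 Conclusion

We have determined which part of the separation-utility region can be reached with a distribution-free guarantee. The limit is set by the information that non-repeating values of $Y$ and $Z$ could carry, and a direct estimator attains it. Any method that reports a guaranteed point above $U^\star_{\rm cert}$ must rely on an assumption about the population.

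**Open challenges.** *Computation:* the universal learner enumerates predictors, and we claim neither a convergence rate nor an efficient implementation for it. *Quantitative assumptions:* it remains to determine how a known modulus of smoothness moves the frontier. *Critical windows:* Theorem 4.1 does not cover $n\asymp K^{1-1/k}$.

## References

1. M. Alhejji and G. Smith. A tight uniform continuity bound for equivocation. *ISIT*, 2020.
2. R. F. Barber. Is distribution-free inference possible for binary regression? *Electron. J. Statist.*, 2020.
3. R. Berk et al. A convex framework for fair regression. arXiv:1706.02409, 2017.
4. D. Blackwell. Comparison of experiments. *Second Berkeley Symposium*, 1951.
5. G. Chechik, A. Globerson, N. Tishby and Y. Weiss. Information bottleneck for Gaussian variables. *JMLR*, 2005.
6. E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020.
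7. A. El Gamal and Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.
8. K. Fan. Minimax theorems. *PNAS*, 1953.
9. I. Fischer. The conditional entropy bottleneck. *Entropy*, 2020.
10. X. Gitiaux and H. Rangwala. Learning smooth and fair representations. arXiv:2006.08788, 2020.
11. C. Gupta, A. Podkopaev and A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*, 2020.
12. M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.
13. X. Hou and L. Zhang. Finite-sample and distribution-free fair classification. arXiv:2410.16477, 2024.
14. D. J. Sutherland. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221, 2026.
15. E. Kamenica and M. Gentzkow. Bayesian persuasion. *Amer. Econ. Rev.*, 2011.
16. Y. Lee and R. F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*, 2021.
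17. P. Li, J. Zou and L. Zhang. FaiREE: fair classification with finite-sample and distribution-free guarantee. arXiv:2211.15072, 2022.
18. J. Mary, C. Calauzènes and N. El Karoui. Fairness-aware learning for continuous attributes and treatments. *ICML*, 2019.
19. L. Monteiro Paes, A. T. Suresh, A. Beutel, F. Calmon and A. Beirami. Multi-group fairness evaluation via conditional value-at-risk testing. arXiv:2312.03867, 2023.
20. M. Neykov, S. Balakrishnan and L. Wasserman. Minimax optimal conditional independence testing. *Ann. Statist.*, 2021.
21. S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.
22. Y. Romano, S. Bates and E. Candès. Achieving equalized odds by resampling sensitive attributes. *NeurIPS*, 2020.
23. R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.
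24. Z. Tang and K. Zhang. Attainability and optimality: the equalized odds fairness revisited. arXiv:2202.11853, 2022.
25. P. Thomas et al. Preventing undesirable behavior of intelligent machines. *Science*, 2019.
26. N. Tishby, F. Pereira and W. Bialek. The information bottleneck method. *Allerton*, 1999.
27. P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.
28. B. Woodworth, S. Gunasekar, M. Ohannessian and N. Srebro. Learning non-discriminatory predictors. *COLT*, 2017.
29. S. Xu. Separation-utility Pareto frontier: an information-theoretic characterization. arXiv:2602.04408, 2026.

## A Appendix to Section 2

### A.1 Standard Facts

**(F1) Quantization.** $I(A;B\mid C)$ is the increasing limit of its values along refining quantizations that generate $A$ and $B$. For finite $U$, $H(U\mid\mathcal F_j)\to H(U\mid\mathcal F_\infty)$ along any filtration.

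Write $Q^j$ for the predictor with output $[U]_j$. Then $u_P(Q^j)\uparrow u_P(Q)$ and $\bar v_P(Q^j)\le\bar v_P(Q)$. So finite predictors suffice in the definition of $U^\star_{\rm cert}$.

**(F2) Continuity.** If $U$ takes at most $q$ values and two laws of $(U,A)$ are within TV distance $\varepsilon$, then their values of $H(U\mid A)$ differ by at most $\omega_q(\varepsilon)$. This follows from [1] for finite $A$, and then from (F1) in general.

Consequently, any $I(U;B\mid A)$ changes by at most $2\omega_q(\varepsilon)$ when the joint law moves by $\varepsilon$. In particular, $u_P$ and $\bar v_P$ change by at most this amount between two $q$-output predictors with $\mathbb E\,\mathrm{TV}(Q_W,Q'_W)\le\varepsilon$.

### A.2 Proof of Lemma 2.1

Fix $j$. Let $T=[X]_j$ if $Z\notin A_Z$, and let $T$ be a constant otherwise. For finite $Q$, put $\Phi(Q)=I(U;Z,T\mid Y,L)$. We prove
$$\Pr\nolimits_P\big(\Phi(\hat Q^j)>\hat b\big)\le\delta.\tag{3}$$
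The lemma follows by letting $j\to\infty$ and using (F1). Below, $P$ also denotes the joint law including $L$ and $T$.

*Step 1 (Perturbed laws).* Choose measurable maps $\alpha,\beta$ such that, for uniform $\eta$, we have $\alpha(y,\eta)\sim P_{L\mid y}$ and $\beta(y,l,z,\eta)\sim P_{T\mid y,l,z}$. Choose them to return only values of positive conditional probability.

Let $\xi=(\xi_s,\xi'_s)_{s\in\{0,1\}^N}$ be an array of independent uniforms. Given $\xi$, define $P_\xi$ by drawing, in order,
$$Y\sim P_Y,\quad L=\alpha(Y,\xi_{[Y]_N}),\quad Z\sim P_{Z\mid Y,L},\quad T=\beta(Y,L,Z,\xi'_{[Z]_N}),\quad X\sim P_{X\mid Y,L,Z,T}.$$
This law has density $\mathbf 1\{L=\alpha,\,T=\beta\}/[P(L\mid Y)P(T\mid Y,L,Z)]$ with respect to $P$. Hence $P_\xi\ll P$.

Say that a draw *reads* $\xi_{[Y]_N}$ if $Y\notin A_Y$, and reads $\xi'_{[Z]_N}$ if $Z\notin A_Z$. A draw depends only on the entries it reads. Let $c_N$ be the probability that two independent draws from $P$ read a common entry. As $N\to\infty$, this event decreases to $\{Y=Y'\notin A_Y\}\cup\{Z=Z'\notin A_Z\}$, which is null. So $c_N\to0$.

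*Step 2 (Coupling).* Compare two ways of making $m$ draws.

- In the first, all draws use one random array.
- In the second, each draw uses fresh uniforms, so the draws are i.i.d. from $P$. We take an independent array $\xi$ and form $\xi^\circ$ by writing each fresh uniform into the entry that would have been read. The first value written to an entry is kept.

In the first experiment, generate each entry only when it is first read. The experiments then coincide until some entry is read twice. Therefore the law of (array, draws) in the first is within $m^2c_N$ of the law of ($\xi^\circ$, draws) in the second.

Run the procedure on the second experiment with $m=n$. The hypothesis and data processing give
$$\Pr\big(v_{P_{\xi^\circ}}(\hat Q^j)>\hat b\big)\le\delta+n^2c_N.\tag{4}$$
A new draw under $\xi$ can be coupled to agree with one under $\xi^\circ$ unless it reads an overwritten entry. Averaged over $\xi$, the new draw has law $P$ and is independent of the sample. Thus
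$$\mathbb E\,\mathrm{TV}(P_{\xi^\circ},P_\xi)\le nc_N.\tag{5}$$

*Step 3 (The perturbed violation).* We claim that $v_{P_\xi}(Q)\to\Phi(Q)$ in probability, for each fixed finite $Q$.

For bounded $g$, the random variable $\mathbb E_{P_\xi}g$ has mean $\mathbb E_Pg$. By Step 2 with $m=2$, its second moment tends to $(\mathbb E_Pg)^2$. Hence
$$\mathbb E_{P_\xi}g\to\mathbb E_Pg\quad\text{in probability}.\tag{6}$$
Under $P_\xi$, the pair $(L,T)$ is a function of $(Y,Z)$. So $H_{P_\xi}(U\mid Y,Z)$ is the $P_\xi$-mean of the entropy of $P_{U\mid Y,L,Z,T}$. By (6), it tends to $H_P(U\mid Y,L,Z,T)$.

Next, with $l=\alpha(y,\xi_{[y]_N})$,
$$P_\xi(u\mid y)=\int P\big(u\mid y,l,z,\beta(y,l,z,\xi'_{[z]_N})\big)\,P(dz\mid y,l).$$
Given $(\xi_s)$, this is a constant plus a sum of independent terms indexed by $s$. Its mean is $P(u\mid y,l)$, and its variance is at most
$$\sum_sP(Z\notin A_Z,\,[Z]_N=s\mid y,l)^2\ \longrightarrow\ \sum_{z\notin A_Z}P(Z=z\mid y,l)^2.$$
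The limit is zero for $P$-almost every $(y,l)$, by regularity and $P_{Z\mid y,l}\ll P_{Z\mid y}$.

Averaged over $y\sim P_Y$ and $(\xi_s)$, the pair $(y,l)$ has law $P_{YL}$. Uniform continuity of entropy therefore gives
$$H_{P_\xi}(U\mid Y)-\mathbb E_{P_\xi}H(P_{U\mid Y,L})\to0\quad\text{in }L^1.$$
By (6), $H_{P_\xi}(U\mid Y)\to H_P(U\mid Y,L)$. Subtracting the two limits proves the claim.

*Step 4 (Conclusion).* In the second experiment, $(\hat Q,\hat b)$ is independent of $\xi$ and does not depend on $N$. Apply Step 3 conditionally on it, and then use (5) and (F2). This shows that $v_{P_{\xi^\circ}}(\hat Q^j)\to\Phi(\hat Q^j)$ in probability. Letting $N\to\infty$ in (4) gives (3). ∎

For the remark on smooth densities, note that $v_P(Q)=\sup_jv_P(Q^j)$ is lower semicontinuous in $P$ for TV, by (F2). By Fatou's lemma, a guarantee at fixed $n$ on a class of laws extends to its TV closure. Smooth densities are dense in $L^1$.

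### A.3 Compactness and Duality

Following [4, 15], we represent a label by the distribution of the posterior it induces. Consider laws $\gamma$ of a pair $(y,\mu)$, where $\mu$ is a probability measure on the space of $W$. They form a weakly compact set.

Let $\Gamma_0$ consist of those $\gamma$ with $\int\mu\,d\gamma=P_W$. Let $\Gamma\subset\Gamma_0$ consist of those with
$$\int\mu\otimes\delta_y\,d\gamma=P_{WY},\qquad \gamma\big(\{(y,P_{W\mid y})\}\big)\ge P_Y(y)\quad\text{for all }y\in A_Y.\tag{7}$$
Both conditions are closed and convex, so $\Gamma$ is compact and convex.

For finite $Q$, put $\psi(Q,\gamma)=\int I_\mu(U;S)\,d\gamma$, where $I_\mu$ is computed with $W\sim\mu$. If $L$ is a hidden label, the law $\gamma_L$ of $(Y,P_{W\mid Y,L})$ lies in $\Gamma$, and $\psi(Q,\gamma_L)=v_P(Q;L)$.

**Lemma A.1.** *For finite $Q$, the map $\psi(Q,\cdot)$ is continuous on $\Gamma_0$. The laws $\gamma_L$ are dense in $\Gamma$. Consequently $\bar v_P(Q)=\max_\Gamma\psi(Q,\cdot)$.*

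*Proof.* Let $b$ be a Borel function of $w$ with values in $[0,1]^q$, and let $F$ be continuous on $[0,1]^q$. We first show that $\gamma\mapsto\int F(\mu(b))\,d\gamma$ is continuous on $\Gamma_0$. This is clear for continuous $b$. In general, approximate $b$ in $L^1(P_W)$ by continuous $b'$. Since
$$\int|\mu(b)-\mu(b')|\,d\gamma\le\mathbb E|b(W)-b'(W)|$$
and $F$ is uniformly continuous, the approximation is uniform on $\Gamma_0$.

Take $F(a)=-\sum_ua_u\log(a_u/\sum_{u'}a_{u'})$. Then
$$I_\mu(U;S)=F(\mu(Q))-\sum_{z\in A_Z}F\big(\mu(\mathbf 1_{Z=z}\,Q)\big)-\mu\big(\mathbf 1_{Z\notin A_Z}H(Q_W)\big).$$
The last term has constant integral on $\Gamma_0$. The term indexed by $z$ has integral in $[0,P_Z(z)\log q]$, so the series of integrals converges uniformly. This proves continuity.

Given $\gamma\in\Gamma$, draw $(Y,\mu)\sim\gamma$ and then $W\sim\mu$. By (7), $(W,Y)\sim P$. Let $L_i$ be the first $i$ digits of a Borel encoding of $\mu$ when $Y\notin A_Y$, and a constant otherwise. On $A_Y$ we have $\mu=P_{W\mid Y}$ almost surely. So the variables $(Y,L_i)$ generate $(Y,\mu)$ up to null sets. Martingale convergence, applied to a countable dense set of continuous test functions, gives $P_{W\mid Y,L_i}\to\mu$ weakly almost surely. Hence $\gamma_{L_i}\to\gamma$. ∎

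A *revealed mixture* of two predictors tosses an independent coin, runs the selected predictor, and outputs both the coin and the result. By the chain rule, $u$ and $\psi(\cdot,\gamma)$ are affine under this operation, as in [29].

**Lemma A.2.** *Let $\Gamma$ be compact and convex, and consider a class of predictors that contains the constant predictor and is closed under revealed mixtures. Suppose $u$ and $\psi$ are finite, nonnegative, affine under revealed mixtures, and zero at the constant predictor. Suppose also that $\psi(Q,\cdot)$ is continuous and affine on $\Gamma$.*

*Then $F(v)=\sup\{u(Q):\max_\Gamma\psi(Q,\cdot)\le v\}$ is concave. If $v>0$ and $F(v)<\infty$, there are $\lambda\ge0$ and $\gamma^\star\in\Gamma$ such that*
$$u(Q)\le F(v)+\lambda\big(\psi(Q,\gamma^\star)-v\big)\quad\text{for all }Q.\tag{8}$$

*Proof.* Mixing shows that $F$ is concave. It is also nonnegative and nondecreasing. So it is finite everywhere and has a supergradient $\lambda\ge0$ at $v$. This gives
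$$\sup_Q\min_\gamma\,[u(Q)-\lambda\psi(Q,\gamma)]\le F(v)-\lambda v.$$
Fan's theorem [8] permits exchanging the supremum and the minimum when the function is lower semicontinuous and convex in a variable ranging over a compact convex set, and concave-like in the other. Concave-like means that every convex combination of two sections is dominated by a single section. Revealed mixtures provide this. A minimizer $\gamma^\star$ of the exchanged expression satisfies (8). ∎

### A.4 Proof of Theorem 2.3(a)

We may assume $U^\star_{\rm cert}(v)<\infty$. Lemmas A.1 and A.2 give (8) for all finite predictors, with $F=U^\star_{\rm cert}$. Choose hidden labels with $\gamma_{L_i}\to\gamma^\star$. They do not depend on the sample.

Suppose $u_P(\hat Q)>U^\star_{\rm cert}(v)$. Then the same holds for some $\hat Q^j$, and (8) forces $\psi(\hat Q^j,\gamma^\star)>v$. By continuity,
$$v_P(\hat Q;L_i)\ge\psi(\hat Q^j,\gamma_{L_i})>v\quad\text{for all large }i.$$
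Fatou's lemma and Lemma 2.1 now give
$$\Pr\nolimits_P\big(u_P(\hat Q)>U^\star_{\rm cert}(v)\big)\le\liminf_i\Pr\nolimits_P\big(v_P(\hat Q;L_i)>v\big)\le\delta.\qquad∎$$

### A.5 Proof of Theorem 2.5

By quantization it suffices to treat finite $Q$. Write $d(w,w')=\mathrm{TV}(Q_w,Q_{w'})$.

If $P_Z$ is atomless, Pinsker's inequality and the triangle inequality give
$$\bar v_P(Q)=I(U;W\mid Y)\ge2\,\mathbb E\,\mathrm{TV}(Q_W,P_{U\mid Y})^2\ge\tfrac12\,\mathbb E\,d(W,W')^2.$$
If $P_Y$ is atomless, let $\mu=\frac12(\delta_W+\delta_{W'})$. The law of $(Y,\mu)$ lies in $\Gamma$. When $Z\ne Z'$, the variable $S$ distinguishes the two points, and Pinsker's inequality gives $I_\mu(U;S)\ge\frac12d(W,W')^2$. Lemma A.1 yields (2).

Now take finite predictors with $\bar v_P\to0$, and let $W_1,W_2,W_3$ be i.i.d. from $P_W$. Overlap gives $P_W\ll P_{W\mid y}$ for almost every $y$. So $P_W\otimes P_W$ is absolutely continuous with respect to the law of $(W,W')$. Hence (2) implies
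$$\mathbb E[d(W_1,W_2)\mathbf 1\{Z_1\ne Z_2\}]\to0.$$
Put $a=1-\sup_zP_Z(z)>0$. The triangle inequality through $W_3$ gives
$$a\,\mathbb E[d(W_1,W_2)\mathbf 1\{Z_1=Z_2\}]\le\mathbb E[d(W_1,W_2)\mathbf 1\{Z_1=Z_2\ne Z_3\}]\le2\,\mathbb E[d(W_1,W_3)\mathbf 1\{Z_1\ne Z_3\}].$$
Therefore $t:=\mathrm{TV}(P_{UY},P_U\otimes P_Y)\le\mathbb E\,d(W_1,W_2)\to0$.

By (F2) and data processing,
$$I(U;Y)=I(U;[Y]_j)+I(U;Y\mid[Y]_j)\le\omega_{2^j}(t)+I(W;Y)-I(W;[Y]_j).$$
Let $t\to0$ and then $j\to\infty$. ∎

## B Appendix to Section 3

### B.1 Proof of Proposition 3.1

*Validity.* Condition on the anchors, and let $p$ be the true law of $(C,G,R)$. Cauchy–Schwarz gives $\mathbb E\,\mathrm{TV}(\hat p,p)\le\frac12\sqrt{J/(n-r)}$. By McDiarmid's inequality, $\mathrm{TV}(\hat p,p)\le\varepsilon_n$ with probability at least $1-\delta$. Using the same channel to $L$ under both laws, (F2) gives
$$|B(\hat p)-B(p)|\le2\omega_q(\mathrm{TV}(\hat p,p)).\tag{9}$$

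Also by (F2), $v_P(Q)\le I(U';Z\mid Y)+2\omega_q(1/r)$.

On $\{Z\in\mathcal B\}$, conditioning on $G$ is conditioning on $Z$. Off this event, $G$ determines the conditional law of $U'$ given $(W,Y)$. Hence $H(U'\mid Y,G)\le H(U'\mid Y,Z)$, so $I(U';Z\mid Y)\le I(U';G\mid Y)$.

Let $L_j=[Y]_j$ off $\mathcal A$, and let it be constant on $\mathcal A$. By (F1),
$$I(U';G\mid Y)=\lim_jI(U';G\mid C,L_j)\le B(p).$$
Together with (9), this shows $v_P(Q)\le\hat b$ with probability at least $1-\delta$.

*Tightness.* Write $p_r$ for $p$ at resolution $r$. Since $\mathrm{TV}(\hat p,p_r)\to0$ in probability, it suffices by (9) to show that $\limsup_rB(p_r)\le\bar v_P(Q)$ almost surely.

Almost surely, every atom of $Y$ and of $Z$ is eventually an anchor. Fix such an anchor sequence, and let $L_r$ attain $B(p_r)$ within $1/r$. We have
$$H(U'\mid C,L_r,G)=\sum_{z\in\mathcal B}P_Z(z)\,H(U'\mid C,L_r,Z=z)+\mathbb E[\mathbf 1_{Z\notin\mathcal B}H(R)].$$
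The same formula with $A_Z$ in place of $\mathcal B$ gives $H(U'\mid C,L_r,S)$. The two differ by at most $P_Z(A_Z\setminus\mathcal B)\log q$, which tends to zero. Replacing $U'$ by $U$ through (F2), we obtain
$$B(p_r)\le I(U;S\mid C,L_r)+o(1)=\psi(Q,\gamma_r)+o(1),$$
where $\gamma_r\in\Gamma_0$ is the law of $(Y,P_{W\mid C,L_r})$.

Every weak limit point of $(\gamma_r)$ lies in $\Gamma$. To see this, let $a(y)$ depend on finitely many digits and let $b(w)$ be continuous. For large $r$, $a(Y)$ is a function of $C$, so
$$\int a(y)\mu(b)\,d\gamma_r=\mathbb E[a(Y)b(W)].$$
This gives the first condition in (7). For each $y\in A_Y$, the second condition holds once $y$ is an anchor, and it passes to weak limits. Lemma A.1 finishes the proof. ∎

### B.2 Proof of Theorem 2.3(b)

List the finite predictors that have rational probabilities and depend on finitely many digits of $W$ as $Q_1,Q_2,\dots$. By inserting constant predictors, we may assume that $Q_i$ has $q_i$ outputs with $2\le q_i\le i+1$.

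The learner runs Algorithm 1 on $Q_1,\dots,Q_r$, at resolution $r$ and level $\delta/(rn)$. Among the candidates with $\hat b\le v$, it returns the first that maximizes $I(U';C)$ under $\hat p$. If none passes, or if $n\le r$, it returns a constant. A union bound shows that it is $(v,\delta)$-valid.

Let $r=r_n\to\infty$ so slowly that $\omega_{q_i}(\varepsilon_n)\to0$ uniformly over $i\le r$. This choice does not depend on $P$. Also $\omega_{r+1}(1/r)\to0$. So, with probability tending to one, every candidate's empirical score is uniformly within $o(1)$ of its true $I(U;C)$.

Fix $c<U^\star_{\rm cert}(v)$. Take a finite predictor with $u_P>c$ and $\bar v_P\le v$. A revealed mixture with a small weight on the constant predictor makes the second inequality strict and preserves the first. By $L^1(P_W)$ approximation and (F2), some $Q_i$ has $u_P(Q_i)>c$ and $\bar v_P(Q_i)<v$.

By Proposition 3.1, $Q_i$ passes with probability tending to one. On these events, writing $\hat U$ and $U_i$ for the outputs of $\hat Q_n$ and $Q_i$,
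$$u_P(\hat Q_n)\ge I(\hat U;C)\ge I(U_i;C)-o(1)\ge I(U_i;[Y]_r)-o(1).$$
The right side tends to $u_P(Q_i)>c$. ∎

## C Appendix to Section 4

For a finite $X$-only predictor,
$$\psi(Q,\pi')=H_{m_1(\pi')}(U\mid Y)-\int H_\theta(U\mid Y)\,d\pi'.$$
This is weakly continuous in $\pi'$. The tensor $m_k$ determines all lower moments, so $\psi(Q,\cdot)$ is affine on the compact convex set $\mathcal M_k$. Write $u(Q)$ for $I(U;Y)$ under $\bar\theta$.

### C.1 Proof of Theorem 4.1

**Part (a).** Lemma A.2 gives $\lambda\ge0$ and $\pi^\star\in\mathcal M_k$ satisfying (8) with $F=U_k^\star$. Define the $X$-only predictor $\bar Q_x=K^{-1}\sum_z\hat Q_{(x,z)}$. We claim that, if the groups are drawn from any $\pi'\in\mathcal M_k$, then
$$u_P(\hat Q)=u(\bar Q)+o_p(1),\qquad v_P(\hat Q)\ge\psi(\bar Q,\pi')-o_p(1).\tag{10}$$

Let $q\le\sqrt K$ bound the number of outputs. Replace $\theta_z$ by a fresh draw for each observed group. This moves $P$ by at most $n/K$ in TV. So it changes $u_P$ and $v_P$ by at most $2\omega_q(n/K)\to0$. After the replacement, the $\theta_z$ are i.i.d. and independent of $\hat Q$.

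Given $\hat Q$, the law of $(U,Y)$ is now an average of $K$ independent probability vectors. Its mean is the law induced by $\bar Q$ and $\bar\theta$. Its expected TV distance from that mean is at most $\sqrt{q|\mathcal Y|/K}=O(K^{-1/4})$. By (F2), $H(U)$ and $H(U\mid Y)$ are within $o_p(1)$ of their values for $\bar Q$.

Finally, $H(U\mid Y,Z)$ is an average of $K$ independent terms in $[0,\log q]$, so it is within $o_p(1)$ of its mean. By concavity of entropy in the predictor, that mean is at most $\int H_\theta(U\mid Y)\,d\pi'$ computed for $\bar Q$. This proves (10).

When the groups are drawn from $\pi^\star$, validity and (10) give, for every $\eta>0$,
$$\Pr\big(\psi(\bar Q,\pi^\star)>v+\eta\big)\le\delta+o(1).\tag{11}$$
Given group indices $Z_1,\dots,Z_n$ in which no group appears more than $k$ times, the sample has the same law under $\pi$ and $\pi^\star$. Some group appears more often with probability at most $n^{k+1}/K^k\to0$. The event in (11) depends only on the sample and the seed, so (11) also holds under $\pi$. Now (8) and (10), with $\lambda\eta<\varepsilon$, give (a).

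**Part (b).** Consider an arbitrary population with group masses $p_z$ and group laws $\theta_z$. Put $\pi_P=\sum_zp_z\delta_{\theta_z}$, so that $v_P(Q)=\psi(Q,\pi_P)$ for $X$-only $Q$.

For $a\in(\mathcal X\times\mathcal Y)^k$, let $\hat M(a)$ be the average, over ordered $k$-tuples of distinct observations, of
$$K^{k-1}\,\mathbf 1\{\text{all }k\text{ lie in one group and their }(X,Y)\text{ values equal }a\}.$$
Its mean is $M=K^{k-1}\sum_zp_z^k\theta_z^{\otimes k}$, which has total mass $m=K^{k-1}\|p\|_k^k\ge1$.

A fraction $O(n^{-j})$ of pairs of tuples share exactly $j\ge1$ observations. For such a pair, the expected product of the two terms is at most
$$K^{2k-2}\sum_zp_z^{2k-j}\le m^2\|p\|_k^{-j}\le m^2K^{j(1-1/k)}.$$
Hence $\operatorname{Var}\hat M(a)=O(m^2/\tau)$, where $\tau=n/K^{1-1/k}\to\infty$. Put $\eta=\tau^{-1/3}$. By Chebyshev's inequality, the event
$$\|\hat M-M\|_1\le\eta m\tag{12}$$
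has probability $1-O(\eta)$, uniformly over populations.

Suppose that (12) holds, $\eta\le1/3$ and $\|\hat M\|_1\le1+\eta$. Then $m\le1+3\eta$. Let $s=Kp_z$ with $z$ uniform, so that $\mathbb Es=1$ and $\mathbb Es^k=m$. We have $(s-s^k)_+\le(k-1)(1-s)_+$, and $\mathbb Es^2\le m$ when $k\ge2$. Therefore
$$\|M-m_k(\pi_P)\|_1\le\mathbb E|s^k-s|=m-1+2\,\mathbb E(s-s^k)_+\le m-1+(k-1)\sqrt{m-1}.$$
So $\pi_P$ belongs to
$$\hat{\mathcal M}=\big\{\pi':\|m_k(\pi')-\hat M\|_1\le5\eta+k\sqrt{3\eta}\big\}.$$

Fix an enumeration of the finite rational $X$-only predictors. The candidates are those among the first $K$ that have at most $\sqrt K$ outputs. A candidate passes if $\psi(Q,\pi')\le v$ for all $\pi'\in\hat{\mathcal M}$. The learner returns a passing candidate with the largest $I(U;Y)$ under the empirical law of $(X,Y)$.

It returns a constant instead if no candidate passes, if $\|\hat M\|_1>1+\eta$, or if $K$ is too small to ensure $\eta\le1/3$ and probability $1-\delta$ in (12). By the preceding bounds, this learner is $(v,\delta)$-valid.

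In the model of the theorem, $m=1$ and $\hat M\to m_k(\pi)$ in probability. As in Appendix B.2, some rational $Q$ has $u(Q)>U_k^\star(v)-\varepsilon/2$ and $\max_{\mathcal M_k}\psi(Q,\cdot)<v$. By compactness and continuity, it passes with probability tending to one.

The empirical and population laws of $(X,Y)$ both tend to $\bar\theta$. By (F2) applied to $H(Y)$ and $H(Y\mid U)$, the corresponding utilities converge uniformly over $X$-only predictors. This proves (b). ∎

### C.2 Proof of Proposition 4.2

Put $f_Q(\theta)=I_\theta(U;X\mid Y)\ge0$. For $\pi'\in\mathcal M_1$, the chain rule gives
$$\psi(Q,\pi')=f_Q(\bar\theta)-\int f_Q\,d\pi'.\tag{13}$$

**Part (a).** The integral in (13) vanishes for the element of $\mathcal M_1$ supported on point masses. This gives the formula for $U_1^\star$.

The compact sets $\mathcal M_k$ decrease to $\{\pi\}$, so $\max_{\mathcal M_k}\psi(Q,\cdot)\downarrow\psi(Q,\pi)$. Every $Q$ with $\psi(Q,\pi)<v$ is thus feasible for large $k$. By mixing with the constant predictor, such $Q$ approach $U_\infty^\star(v)$.

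**Part (b).** Let $\kappa(u\mid y)$ be the law of $U$ given $Y$ under $\bar\theta$. For $\pi'\in\mathcal M_1$, we have $\psi(Q,\pi')=0$ exactly when
$$\int\sum_{u,y}\Big(\sum_x\theta(x,y)\,[Q_x(u)-\kappa(u\mid y)]\Big)^2d\pi'=0.$$
This depends only on $m_2(\pi')$. So $\psi(Q,\pi)=0$ implies that $\psi(Q,\cdot)$ vanishes on $\mathcal M_2$.

**Part (c).** The function $U_\infty^\star$ is concave and nondecreasing, and it equals $I(X;Y)$ for large arguments. Hence it is strictly increasing on $[0,v]$. Suppose $U_k^\star(v)=U_\infty^\star(v)$. Then there are predictors $Q_i$ with
$$\max_{\mathcal M_k}\psi(Q_i,\cdot)\le v,\qquad\psi(Q_i,\pi)\to v.$$

Represent a predictor by its standard measure [4]. For each output $u$ with $s_u=\sum_xQ_x(u)>0$, the measure $\nu_Q$ puts mass $s_u$ on the probability vector $(Q_x(u)/s_u)_x$. Its total mass is $|\mathcal X|$, and
$$f_Q(\theta)=\int\sum_{x,y}\theta(x,y)\,a_x\log\frac{a_x}{\sum_{x'}\theta(x'\mid y)a_{x'}}\ d\nu_Q(a).$$
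The integrand is jointly continuous in $(\theta,a)$, with $0\log0=0$. Pass to a weak subsequential limit $\nu$ of $\nu_{Q_i}$, and let $f$ be the corresponding continuous function. By (13), $\pi$ minimizes $\int f\,d\pi'$ over $\mathcal M_k$, and $f(\bar\theta)\ge v>0$.

Let $e$ be $f$ minus its $L^2(\pi)$ projection onto polynomials of degree at most $k$. For small $t>0$, the law $(1-te)\pi$ lies in $\mathcal M_k$, and it lowers $\int f$ by $t\int e^2\,d\pi$. Thus $e=0$ on the support of $\pi$. So $f$ is a polynomial on $\Theta$.

Since $f(\bar\theta)>0$, there are $x_0,x_1$ with $\nu(a_{x_0}\ne a_{x_1})>0$. Fix $y$ and put $\theta_t=(1-t)\delta_{(x_0,y)}+t\delta_{(x_1,y)}$. For $0<t<1$,
$$-\frac{d^2}{dt^2}f(\theta_t)=\int_{a_{x_0}\ne a_{x_1}}\frac{(a_{x_1}-a_{x_0})^2}{a_{x_0}+t(a_{x_1}-a_{x_0})}\,d\nu(a)>0.$$
The right side extends analytically to the strip $0<\operatorname{Re}t<1$, where its modulus is at most $|\mathcal X|/|\operatorname{Im}t|$. No nonzero polynomial satisfies this bound. This contradiction proves $U_k^\star(v)<U_\infty^\star(v)$, and part (a) then gives infinitely many strict steps. ∎
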